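\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,tcolorbox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\alg}{\textbf{\texttt{JPSL}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{JPSL: Jacobian-Pool Split Learning at the First-Order Rate with a Forward-Only Client}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid-order split learning, a client trains the first layers of a model by forward passes alone, and a server trains the rest by backpropagation. After $N$ client passes, the known nonconvex rate is $O(\sqrt{d_c/N})$, where $d_c$ is the client dimension. We remove $d_c$ from the leading term. Our method, \alg, stores finite differences of activations on the server and reuses them over many iterations. Subsampling and added noise keep the iterates from overfitting the stored data. Its one additional assumption is a uniform continuity condition on the client Jacobian. The batch losses need not have Lipschitz gradients. For every modulus of continuity, \alg{} attains the first-order rate $O(N^{-1/2})$ for all large $N$, with a dimension-free constant. For a Lipschitz Jacobian the rate is $O(N^{-1/2}+d_c^{6/7}N^{-4/7})$, and on a dataset of $n$ batches it is $O(N^{-1/2}+d_cn^{2/3}/N)$. We prove that the leading term is optimal even for clients that backpropagate. We also prove that the factor $d_c$ cannot be avoided by protocols that ignore the activations or retain few batches, even for linear clients.
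\end{abstract}

\section{Introduction}

Split learning (SL) cuts a network into a client part and a server part \cite{vepakomma}. If the client lacks the memory for backpropagation, it can use zeroth-order (ZO) updates, which need only forward passes \cite{ghadimi,mezo}. The HOSL method of Lnu et al.~\cite{hosl} pairs such a client with a first-order (FO) server. After $T$ iterations with $Q$ perturbations each, their Theorem IV.3 and Corollary IV.4 bound the average squared gradient norm by $O(\sqrt{d_c/(TQ)})$. Reaching gradient norm $\eps$ therefore takes $O(d_c\eps^{-4})$ client passes, against $O(\eps^{-4})$ for stochastic gradient descent (SGD).

For black-box losses, the product of the dimension and $\eps^{-4}$ is necessary \cite{xia,zhang}. A split model, however, gives the server whole activation vectors, and these do not depend on the server parameters. A difference of activations remains valid when the server moves, whereas a difference of losses does not. This suggests a question.

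\begin{tcolorbox}[top=1pt,bottom=1pt,left=1.5pt,right=1.5pt]
\textit{Q: Can a server that remembers activations train a forward-only client with as few passes as backpropagation needs?}
\end{tcolorbox}

We show that it can, up to an absolute constant, at sufficiently high accuracy. The server pays $d_c+1$ passes to learn the client Jacobian on a batch. Each later gradient on that batch costs one pass. Two difficulties arise: the stored Jacobians become stale, and the iterates come to depend on the stored batches. We handle the first by corrections at several distance scales. We handle the second by limiting the information that the iterates carry about those batches.

Our contributions are the following.
\begin{itemize}
\item We give a method that needs $O(\eps^{-4})$ passes as $\eps\to0$, with a constant independent of all dimensions. For a Lipschitz client Jacobian, it needs $O(\eps^{-4}+d_c^{3/2}\eps^{-7/2})$ passes (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}).
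\item On a dataset of $n$ batches, we reduce the count to $O(\eps^{-4}+d_cn^{2/3}\eps^{-2}+d_cn)$, with no condition relating $\eps$ to $d_c$ (Theorem~\ref{thm:finite}).
\item We prove that $\Omega(\eps^{-4})$ passes are always needed. For $d_c\gtrsim\log(1/\eps)$, we prove that $\Omega(d_c\eps^{-4})$ passes are needed if a protocol uses only losses and server gradients, or retains only $o(\eps^{-2})$ batches (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\textbf{Hybrid-Order Split Learning.}
HOSL \cite{hosl} is the closest work. Hybrid-order methods for many clients appear in \cite{kou,hosfl}, and HO-SFL \cite{hosfl} has the same dependence on $d_c$ and the number of perturbations as HOSL. We know of no earlier nonconvex bound for a ZO client whose leading term is dimension-free without a condition such as low rank, small Hessian trace or sparsity.

\textbf{Zeroth-Order Optimization.}
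The $O(d\eps^{-4})$ bound in dimension $d$ is due to Ghadimi and Lan \cite{ghadimi}. If the batch losses, including their server parts, are smooth in mean square, variance reduction gives $O(d\eps^{-3})$ \cite{spider}. That is better than our bound at small $\eps$, but the hypothesis is absent from the stated assumptions of \cite{hosl} and from ours. Derivative-free methods have previously modeled the inner map of a composition \cite{cartis} and stored models of individual summands \cite{menickelly}. Our anchors adapt SVRG \cite{svrg,reddi} and its nested form \cite{snvrg}. Our lower bound borrows two ideas: blocking each stage of a chain by an estimation problem, from Xia and Yuan \cite{xia}, and tracking a Gaussian posterior under a truncated oracle, from Zhang et al.~\cite{zhang}. Neither paper treats an oracle that returns activations or server gradients.

\textbf{Adaptive Data Reuse.}
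Noise allows one sample to answer many adaptive queries \cite{dwork}, with a sample size that grows as the square root of their number \cite{bassily}. This principle has been applied to gradient descent \cite{stablegd} and to collections of expensive randomized data structures \cite{beimel}. Lemma~\ref{lem:reuse} is a vector form of it. Its proof combines the information bound of Russo and Zou \cite{russo}, the leave-one-out argument of Feldman and Steinke \cite{feldman}, and the subsampled Gaussian mechanism \cite{abadi}. What is new here is its use to spread the cost of client Jacobians over many iterations.

\section{Method}

\subsection{Split Learning}
Write $\theta=(x,y)$, with client parameters $x\in\R^{d_c}$ and server parameters $y\in\R^{d_s}$. On a random batch $\xi$, the client produces the activation $h(x;\xi)\in\R^m$. The objective is
\[
\gL(\theta)=\E\,\gL(\theta;\xi),\qquad \gL(\theta;\xi)=\ell(h(x;\xi),y;\xi),
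\]
where $h$ and $\ell$ are measurable, and continuously differentiable for each $\xi$. Let $J(x;\xi)\in\R^{m\times d_c}$ be the Jacobian of $h$. Let $g(\theta;\xi)=\nabla_h\ell(h(x;\xi),y;\xi)$ be the gradient at the cut. The chain rule gives
\[
\nabla_x\gL(\theta;\xi)=J(x;\xi)^\top g(\theta;\xi).
\]

\textbf{Definition 1 (Call).}
A call specifies a point $\theta$ and a batch $\xi$, either freshly drawn or drawn earlier. The client makes one forward pass, and the server makes one forward and one backward pass. The call returns $h$, $g$, $\gL(\theta;\xi)$ and $\nabla_y\gL(\theta;\xi)$.

We measure cost by the number $N$ of calls. HOSL makes $N=(2Q+1)T$ calls.

\subsection{Jacobian Estimation}

\textbf{Definition 2 (Finite-Difference Jacobian).}
For $\lambda>0$, the $l$-th column of $\widehat J(x;\xi)$ is $[h(x+\lambda e_l;\xi)-h(x;\xi)]/\lambda$, where $e_l$ is the $l$-th coordinate vector.

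The server assembles this matrix from $d_c+1$ calls. The client only changes one coordinate at a time, in place.

The server keeps \emph{anchors} $a_0,\dots,a_H$, which are earlier client iterates. They define
\begin{equation}\label{eq:levels}
M_0(\xi)=\widehat J(a_0;\xi),\qquad M_i(\xi)=\widehat J(a_i;\xi)-\widehat J(a_{i-1};\xi)\quad(1\le i\le H).
\end{equation}
These matrices sum to $\widehat J(a_H;\xi)$.

\textbf{Definition 3 (Pool).}
A pool for level $i$ is an array of independent fresh batches with $b_i$ rows and $A_i$ columns, stored together with $M_i(\xi)$ for each entry $\xi$. Building it takes at most $2(d_c+1)b_iA_i$ calls.

\subsection{Proposed Algorithm: Jacobian-Pool Split Learning}

\subsubsection{Phase 1: Pool Renewal}
Level $i$ has a lifetime $r_i$ and a radius $R_i$. It is \emph{expired} at iteration $t$ if $t=0$, if $a_i$ was set at least $r_i$ iterations ago, or if $\|x^t-a_i\|>R_i$. The smallest expired level receives a new pool. The later levels are reset and need no pool, because their matrices \eqref{eq:levels} are then zero.

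\subsubsection{Phase 2: Gradient Estimation}
The server draws one batch from each row of each pool. It obtains the current cut gradient on that batch by one call and multiplies it by the stored matrix. Its own gradient is estimated on fresh batches. Thus the pools affect the iterates only through one noisy vector in $\R^{d_c}$ per iteration.

\subsubsection{Phase 3: Update}
Both blocks take a gradient step. The server streams the new client parameters, and the client overwrites its single copy.

\begin{algorithm}[ht]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,\dots,K-1$}
\If{some level is expired}
\State Let $i$ be the smallest expired level
\State Set $a_i,\dots,a_H\gets x^t$ and discard the pools of levels $i,\dots,H$
\State Build a pool for level $i$
\EndIf
\For{each level $i$ that has a pool}
\State Independently draw one uniform entry $\xi_p$ from each row $p$, and call it at $\theta^t$
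\State $v_i^t\gets b_i^{-1}\sum_p M_i(\xi_p)^\top g(\theta^t;\xi_p)$
\EndFor
\State $v_c^t\gets\sum_i v_i^t+\zeta^t$, where $\zeta^t\sim\mathcal N(0,s^2I_{d_c})$ and $v_i^t=0$ for levels without a pool
\State $v_s^t\gets$ the average of $\nabla_y\gL(\theta^t;\xi)$ over $b_s$ fresh batches
\State $\theta^{t+1}\gets\theta^t-v^t/(2L)$, where $v^t=(v_c^t,v_s^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

The letters $c,C$ denote positive absolute constants that may change from line to line. Our first two assumptions are those of \cite{hosl}, with the initial gap made explicit.

\begin{assum}[Smooth Objective]\label{as:smooth}
The gradient $\nabla\gL$ is $L$-Lipschitz, and $\gL(\theta^0)-\inf\gL\le\Delta$.
\end{assum}

\begin{assum}[Bounded Noise]\label{as:noise}
We have $\E\nabla\gL(\theta;\xi)=\nabla\gL(\theta)$, and for all $\theta$ and $\xi$,
\[
\|\nabla_x\gL(\theta;\xi)-\nabla_x\gL(\theta)\|\le\sigma_c,\qquad
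\|\nabla_y\gL(\theta;\xi)-\nabla_y\gL(\theta)\|\le\sigma_s.
\]
\end{assum}

\begin{assum}[Continuous Client Jacobian]\label{as:client}
There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that for all $x',x'',\theta,\xi$,
\[
\|(J(x';\xi)-J(x'';\xi))^\top g(\theta;\xi)\|\le\omega(\|x'-x''\|).
\]
\end{assum}

An affine client has $\omega=0$. If $\|g\|\le G$ and $J$ is $\beta$-Lipschitz in operator norm, then $\omega(t)=\kappa t$ with $\kappa=G\beta$. We assume no modulus of continuity for $g$, so batch gradients may change abruptly between iterations. Put
\[
\sigma^2=\sigma_c^2+\sigma_s^2,\qquad \gG=\frac1K\sum_{t=0}^{K-1}\E\|\nabla\gL(\theta^t)\|^2.
\]

\subsection{Convergence Analysis for \alg}

Choose positive radii $R_0\ge R_1\ge\cdots$ with $\omega(R_i)\le2^{-i}\sigma_c$. For a target accuracy $\eps$, define
\[
\rho_i=\min\Big\{\frac{LR_i}{\eps},\frac{L\Delta}{\eps^2}\Big\},\qquad
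D(\eps)=d_c\sum_{i\ge0}2^{-i}\min\Big\{1,\sqrt{\frac{d_c}{\rho_i}}\Big\}.
\]
Choose $\lambda$ with $\sqrt{d_c}\,\omega(\lambda)\le\eps$, and set
\begin{equation}\label{eq:params}
K=\Big\lceil\frac{L\Delta}{\eps^2}\Big\rceil,\quad
b_s=1+\Big\lfloor\frac{\sigma_s^2}{\eps^2}\Big\rfloor,\quad
H=\Big\lceil\log_2\frac{\sigma_c}{\eps}\Big\rceil,\quad
b_i=2^{2H-i},\quad s=\frac{28\eps}{\sqrt{d_c}}.
\end{equation}
If $\rho_i\ge d_c$, call level $i$ \emph{long-lived} and set $r_i=\lfloor\rho_i\rfloor$ and $A_i=\lceil\sqrt{d_c\rho_i}\rceil$. Otherwise set $r_i=A_i=1$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:client} hold, and let $0<\eps\le\min\{\sigma_c/\sqrt{d_c},\sqrt{L\Delta}\}$. Then Algorithm~\ref{alg} satisfies $\gG\le C\eps^2$ and
\[
\E N\le C\,\frac{L\Delta}{\eps^4}\big(\sigma^2+D(\eps)\,\sigma_c^2\big).
\]
Moreover, $D(\eps)\le2d_c$, and for fixed radii $D(\eps)\to0$ as $\eps\to0$.
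\end{thm}

With its parameters optimized, the bound of \cite{hosl} gives $N=O(L\Delta(\sigma_s^2+d_c\sigma_c^2)\eps^{-4})$. Theorem~\ref{thm:main} replaces $d_c$ by $1+D(\eps)$. This factor is never of larger order than $d_c$, and it tends to one.

\begin{cor}\label{cor:main}
Under the same hypotheses, the following hold.
\begin{enumerate}
\item[(i)] There is $N_0$, depending only on $\omega,d_c,L,\Delta,\sigma_c,\sigma_s$, such that any expected budget of $N\ge N_0$ calls suffices for $\gG\le C\sigma\sqrt{L\Delta/N}$.
\item[(ii)] If $\omega(t)=\kappa t$, the radii can be chosen so that
\[
\E N\le C\left[\frac{L\Delta\sigma^2}{\eps^4}
+d_c^{3/2}\left(\frac{\sqrt{L\kappa}\,\Delta\,\sigma_c^{3/2}}{\eps^{7/2}}+\frac{\sqrt{L\Delta}\,\sigma_c^2}{\eps^3}\right)\right].
\]
\end{enumerate}
\end{cor}

\begin{rem}
Suppose $L,\Delta,\sigma_c,\sigma_s,\kappa$ are of order one. The bound in (ii) improves on HOSL when $\eps\ll1/d_c$, and it matches SGD when $\eps\lesssim d_c^{-3}$. It is thus a high-accuracy result. It does not depend on $d_s$, on $m$, or on the size of the dataset.
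\end{rem}

\begin{rem}\label{rem:memory}
The client holds one copy of its parameters and runs inference. Each iteration sends it at most three parameter vectors: an anchor, the current iterate and the next iterate. Since $b_0\ge d_c$, this is $O(1)$ scalars per call. The server stores an $m\times d_c$ matrix for each pooled batch. Replacing $R_i$ by $\min\{R_i,d_c^3\eps/L\}$ increases $D(\eps)$ by at most $2$ and gives $A_i\le d_c^2$. Hence $O(d_c^2\sigma_c^2/\eps^2)$ retained batches always suffice.
\end{rem}

\subsection{Finite Datasets}

If the server stores a Jacobian for every batch in the dataset, the stored sample is the objective itself and cannot be overfitted. This gives a gain for arbitrarily large clients.

\begin{thm}\label{thm:finite}
Let $\xi$ be uniform on a known list of $n$ batches. Let Assumptions \ref{as:smooth}--\ref{as:client} hold with $\omega(t)=\kappa t$, $\kappa>0$, and let $0<\eps\le\sqrt{L\Delta}$. The two-level variant of \alg{} in Appendix~\ref{app:finite} satisfies $\gG\le8\eps^2$ and
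\[
\E N\le C\left[\frac{L\Delta\sigma^2}{\eps^4}+d_cn+d_c\Big(1+\big(n\kappa/L\big)^{2/3}\Big)\frac{L\Delta}{\eps^2}\right].
\]
\end{thm}

\begin{rem}
For $n\asymp\eps^{-2}$, the bounds for HOSL and for full-batch finite differences are both of order $d_c\eps^{-4}$. Theorem~\ref{thm:finite} gives $O(\eps^{-4}+d_c\eps^{-10/3})$. Table~\ref{tab} restates our bounds as rates.
\end{rem}

\begin{table}[ht]
\centering
\caption{Average squared gradient norm after $N$ calls, for large $N$ and $L,\Delta,\sigma_c,\sigma_s,\kappa$ of order one}\label{tab}
\begin{tabular}{l|c|c}
\toprule
\textbf{Method}&\textbf{Client}&\textbf{Rate}\\
\midrule
FO SGD \cite{ghadimi}&backpropagation&$O(N^{-1/2})$\\
ZO SGD \cite{ghadimi}&forward only&$O(\sqrt{(d_c+d_s)/N})$\\
HOSL \cite{hosl}, HO-SFL \cite{hosfl}&forward only&$O(\sqrt{d_c/N})$\\
\alg&forward only, $\omega(t)=\kappa t$&$O(N^{-1/2}+d_c^{6/7}N^{-4/7})$\\
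\alg, $n$ batches&forward only, $\omega(t)=\kappa t$&$O(N^{-1/2}+d_cn^{2/3}/N)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}

A protocol may be randomized and adaptive, and it may output any point. It is \emph{loss-only} if it uses only $\gL(\theta;\xi)$ and $\nabla_y\gL(\theta;\xi)$ from each call. It has \emph{retention} $S$ if it holds at most $S$ batches at a time and calls only held or fresh batches. In both cases it may remember all the answers it has used. HOSL is loss-only and has retention one.

\begin{thm}\label{thm:lower}
Let $\sigma_c=\sigma_s$ and $0<\eps\le c\min\{\sigma,\sqrt{L\Delta}\}$. Consider the instances that satisfy Assumptions \ref{as:smooth} and \ref{as:noise} and have a linear client of dimension $d_c$, with $d_s$ and $m$ unrestricted. Suppose that on each of them a protocol makes at most $N$ calls and, with probability at least $1/2$, outputs $\theta$ with $\|\nabla\gL(\theta)\|\le\eps$.
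\begin{enumerate}
\item[(a)] We have $N\ge cL\Delta\sigma^2\eps^{-4}$, even if calls also return $\nabla_x\gL(\theta;\xi)$.
\end{enumerate}
If also $d_c\ge C\log(L\Delta\sigma^2/\eps^4)$, then $N\ge c\,d_cL\Delta\sigma^2\eps^{-4}$ in each of the following cases.
\begin{enumerate}
\item[(b)] The protocol is loss-only.
\item[(c)] The protocol has retention at most $c\sigma^2/\eps^2$.
\end{enumerate}
Parts (a) and (b) hold already for known lists of $n=\Theta(\sigma^2/\eps^2)$ batches.
\end{thm}

Part (a) shows that the first terms in Theorems \ref{thm:main} and \ref{thm:finite} are optimal. Parts (b) and (c) show that removing $d_c$ requires both the information at the cut and the reuse of batches. By Remark~\ref{rem:memory}, the exponent of $\eps$ in the retention threshold is sharp.

\section{Conclusion}

A forward-only client with a uniformly continuous Jacobian can be trained at the optimal first-order rate in the number of passes, once the target accuracy is high enough. The factor $d_c$ in the HOSL bound is necessary for loss-only protocols, but not for split learning in general.

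The result has limitations. Assumption~\ref{as:client} is additional to those of \cite{hosl} and excludes ReLU clients. The server needs large storage, and its matrix arithmetic is not counted. It also learns the client parameters and Jacobians, so we make no privacy claim. We have not shown that the lower-order terms are optimal, and we report no experiments.

\begin{thebibliography}{99}
\bibitem{vepakomma} P. Vepakomma, O. Gupta, T. Swedish, and R. Raskar, ``Split learning for health: Distributed deep learning without sharing raw patient data,'' arXiv:1812.00564, 2018.
\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{mezo} S. Malladi et al., ``Fine-tuning language models with just forward passes,'' \emph{NeurIPS}, 2023.
\bibitem{hosl} A. Lnu, Z. Li, D. Liang, C. Huang, R. Li, and H. Yang, ``HOSL: Hybrid-order split learning for memory-constrained edge training,'' arXiv:2601.10940, 2026.
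\bibitem{xia} Y. Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' arXiv:2610.19652, 2026.
\bibitem{zhang} H. Zhang et al., ``Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls,'' arXiv:2610.00275, 2026.
\bibitem{kou} Z. Kou, Z. Chen, J. Yang, and C. Shen, ``Lean clients, full accuracy: Hybrid zeroth- and first-order split federated learning,'' arXiv:2601.09076, 2026.
\bibitem{hosfl} Q. Chen, X. Wu, Y. Wang, and X. Chen, ``HO-SFL: Hybrid-order split federated learning with backprop-free clients and dimension-free aggregation,'' arXiv:2603.14773, 2026.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' \emph{NeurIPS}, 2018.
\bibitem{cartis} C. Cartis and L. Roberts, ``A derivative-free Gauss--Newton method,'' \emph{Math. Program. Comput.}, 2019.
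\bibitem{menickelly} M. Menickelly and S. M. Wild, ``Stochastic average model methods,'' \emph{Comput. Optim. Appl.}, 2024.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' \emph{NeurIPS}, 2013.
\bibitem{reddi} S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos, and A. Smola, ``Stochastic variance reduction for nonconvex optimization,'' \emph{ICML}, 2016.
\bibitem{snvrg} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' \emph{NeurIPS}, 2018.
\bibitem{dwork} C. Dwork et al., ``Preserving statistical validity in adaptive data analysis,'' \emph{STOC}, 2015.
\bibitem{bassily} R. Bassily et al., ``Algorithmic stability for adaptive data analysis,'' \emph{STOC}, 2016.
\bibitem{stablegd} Y. Zhou, S. Chen, and A. Banerjee, ``Stable gradient descent,'' \emph{UAI}, 2018.
\bibitem{beimel} A. Beimel et al., ``Dynamic algorithms against an adaptive adversary: Generic constructions and lower bounds,'' \emph{STOC}, 2022.
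\bibitem{russo} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' \emph{AISTATS}, 2016.
\bibitem{feldman} V. Feldman and T. Steinke, ``Calibrating noise to variance in adaptive data analysis,'' \emph{COLT}, 2018.
\bibitem{abadi} M. Abadi et al., ``Deep learning with differential privacy,'' \emph{CCS}, 2016.
\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, 1994.
\end{thebibliography}

\section{Appendix}

We write $d=d_c$ unless stated otherwise.

\subsection{Technical Lemmas}

\begin{lem}[Stale Jacobians]\label{lem:stale}
If $\sqrt d\,\omega(\lambda)\le\eps$, then for all $a$, $\theta=(x,y)$ and $\xi$,
\[
\|\widehat J(a;\xi)^\top g(\theta;\xi)-\nabla_x\gL(\theta;\xi)\|\le\eps+\omega(\|x-a\|).
\]
\end{lem}
\begin{proof}
Suppress $\xi$. The $l$-th coordinate of $(\widehat J(a)-J(a))^\top g$ is $\int_0^1e_l^\top(J(a+t\lambda e_l)-J(a))^\top g\,dt$, which is at most $\omega(\lambda)$ in absolute value. So this vector has norm at most $\eps$. Assumption~\ref{as:client} bounds the remaining term $(J(a)-J(x))^\top g$.
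\end{proof}

\begin{lem}[Descent]\label{lem:descent}
Let $\theta^{t+1}=\theta^t-v^t/(2L)$, where each $v^t$ has a finite second moment. Put
\[
V^2=\frac1K\sum_{t<K}\E\|v^t\|^2,\qquad \mathcal E^2=\frac1K\sum_{t<K}\E\|v^t-\nabla\gL(\theta^t)\|^2.
\]
Then $\gG+V^2/2\le4L\Delta/K+\mathcal E^2$. The length $\Lambda=\sum_{t<K}\|\theta^{t+1}-\theta^t\|$ satisfies $\E\Lambda\le KV/(2L)$.
\end{lem}
\begin{proof}
Write $\nabla=\nabla\gL(\theta^t)$. By smoothness,
\[
4L\big(\gL(\theta^{t+1})-\gL(\theta^t)\big)\le-2\langle\nabla,v^t\rangle+\tfrac12\|v^t\|^2
=\|v^t-\nabla\|^2-\|\nabla\|^2-\tfrac12\|v^t\|^2.
\]
Sum over $t$ and take expectations. The bound on $\E\Lambda$ follows from Cauchy--Schwarz.
\end{proof}

\begin{lem}[Reusing a Pool]\label{lem:reuse}
Let $X=(\xi_{p,q})_{p\le b,\,q\le A}$ be independent batches, and let $U$ be independent of $X$. For $t=1,\dots,r$, let $\phi_t$ be a function from batches to $\R^d$ that is determined by $(U,Y_1,\dots,Y_{t-1})$. Assume that $\E_\xi\phi_t(\xi)=0$ and $\sup_\xi\|\phi_t(\xi)\|\le B$ for every value of these variables. Define
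\[
\delta_t=\frac1b\sum_{p=1}^b\phi_t(\xi_{p,q_{t,p}}),\qquad Y_t=\delta_t+\zeta_t,
\]
where the $q_{t,p}$ are uniform on $\{1,\dots,A\}$ and $\zeta_t\sim\mathcal N(0,s^2I)$, all independent of each other and of $(X,U)$. If $\varrho=B/(bs)\le1/2$, then for every $t\le r$,
\[
\E\|\delta_t\|^2\le\frac{B^2}{b}\Big(6+\frac{128\,rb\varrho^2}{A^2}\Big).
\]
\end{lem}
\begin{proof}
Condition on $U$. We first bound the mutual information between $X$ and $Y=(Y_1,\dots,Y_r)$.

Let $P_X$ be the law of $Y$ given $X$. For a position $\alpha=(p,q)$, let $P_X^\alpha$ be the law obtained by replacing $\phi_t(\xi_\alpha)$ with $0$ at every step. This law does not depend on $\xi_\alpha$. The chain rule and the independence of the entries give
\begin{equation}\label{eq:loo}
\mathsf I(X;Y)\le\sum_\alpha\mathsf I(\xi_\alpha;Y\mid X_{-\alpha})\le\sum_\alpha\E\,\mathrm{KL}(P_X\|P_X^\alpha).
\end{equation}

Fix $X$ and $Y_1,\dots,Y_{t-1}$, and compare the two laws of $Y_t$. By convexity of KL, we may also fix the draws in the rows other than $p$. Let $f_w$ be the density of $\mathcal N(w,I)$. After a common shift and division by $s$, the first law has density $P=A^{-1}\sum_{q'}f_{w_{q'}}$, with all $\|w_{q'}\|\le\varrho$. The second density $P'$ is the same with $w_q$ replaced by $0$. By convexity of $z\mapsto1/z$,
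\[
\mathrm{KL}(P\|P')\le\int\frac{(P-P')^2}{P'}\le\frac1{A^2}\sup_{\|w\|\le\varrho}\int\frac{(f_{w_q}-f_0)^2}{f_w}.
\]
Now use $(f_{w_q}-f_0)^2\le2(f_{w_q}-f_w)^2+2(f_0-f_w)^2$ and $\int(f_z-f_w)^2/f_w=e^{\|z-w\|^2}-1$. The last integral in the display is at most $4(e^{4\varrho^2}-1)\le32\varrho^2$. Summing over the $r$ steps and the $bA$ positions in \eqref{eq:loo} yields
\[
\mathsf I(X;Y)\le32\,rb\varrho^2/A.
\]

Let $\bar\phi_t$ be the average of $\phi_t$ over the whole pool, and put $Z=bA\|\bar\phi_t\|^2/(4B^2)$. Pinelis' inequality \cite[Theorem 3.5]{pinelis} states that a sum of $n$ independent centered Euclidean vectors, each of norm at most $B$, has norm at least $z$ with probability at most $2e^{-z^2/(2nB^2)}$. Under the product of the laws of $X$ and $Y$, it gives $\Pr(Z\ge z)\le2e^{-2z}$, and hence $\E e^Z\le3$. The Donsker--Varadhan inequality then gives $\E Z\le\mathsf I(X;Y)+\log3$ under the joint law.

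Given $X$ and $Y_1,\dots,Y_{t-1}$, the vector $\delta_t$ has mean $\bar\phi_t$ and total variance at most $B^2/b$. Therefore
\[
\E\|\delta_t\|^2\le\frac{B^2}{b}+\frac{4B^2}{bA}\Big(\log3+\frac{32\,rb\varrho^2}{A}\Big),
\]
which implies the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

The choices \eqref{eq:params} and the bound on $\eps$ give
\begin{equation}\label{eq:sizes}
d\le\sigma_c^2/\eps^2\le b_0\le4\sigma_c^2/\eps^2,\qquad 2^{-H}\sigma_c\le\eps\le2^{1-H}\sigma_c.
\end{equation}

\emph{Step 1: Bias and size of each level.}
After Phase 1, we have $\|x^t-a_i\|\le R_i$ for every $i$. Let $m_i^t=\E_\xi[M_i(\xi)^\top g(\theta^t;\xi)]$, where $\xi$ is fresh, and let $\delta_i^t=v_i^t-m_i^t$. Both vanish at a level without a pool. By \eqref{eq:levels} and Lemma~\ref{lem:stale},
\begin{equation}\label{eq:bias}
\Big\|\sum_im_i^t-\nabla_x\gL(\theta^t)\Big\|\le\eps+\omega(R_H)\le2\eps.
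\end{equation}
The same lemma gives $\|M_0^\top g-\nabla_x\gL(\theta^t)\|\le\sigma_c+\eps+\omega(R_0)\le3\sigma_c$. For $i\ge1$ it gives
\[
\|M_i^\top g\|\le2\eps+\omega(R_i)+\omega(R_{i-1})\le7\cdot2^{-i}\sigma_c.
\]
So for every history and every $\xi$,
\[
\|M_i(\xi)^\top g(\theta^t;\xi)-m_i^t\|\le B_i:=14\cdot2^{-i}\sigma_c.
\]
By \eqref{eq:sizes}, $B_i^2/b_i\le196\cdot2^{-i}\eps^2$.

\emph{Step 2: Error of one pool.}
Suppose level $i$ is not long-lived. Each of its pools is used once, at a point fixed before the pool was drawn. Hence $\E\|\delta_i^t\|^2\le B_i^2/b_i$.

Now let level $i$ be long-lived. Condition on the history up to a decision to build a pool at this level. Let $U$ contain all future randomness except this pool, the draws from its rows, and the vectors $\zeta^t$. While the pool is in use, put $\phi_t(\xi)=M_i(\xi)^\top g(\theta^t;\xi)-m_i^t$. Afterwards put $\phi_t=0$.

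While the pool is in use, $v^t$ is determined by $U$, the iterates so far, and $Y_t=\delta_i^t+\zeta^t$. Whether the pool is still in use is determined by the iterates. By induction, $\phi_t$ is determined by $U$ and the earlier $Y$'s, as Lemma~\ref{lem:reuse} requires. Moreover,
\[
\varrho^2=\Big(\frac{B_i}{b_is}\Big)^2=\frac{d\sigma_c^2}{4b_0^2\eps^2}\le\frac d{4b_0}\le\frac14,
\qquad \frac{r_ib_i\varrho^2}{A_i^2}\le\frac14.
\]
The lemma bounds the expected sum of $\|\delta_i^t\|^2$ over the life of this pool by $38r_iB_i^2/b_i\le C\rho_i2^{-i}\eps^2$.

\emph{Step 3: Number of pools.}
Each $v^t-\nabla\gL(\theta^t)$ is a bounded vector plus a Gaussian vector. Since $\nabla\gL$ is Lipschitz, induction shows that $V<\infty$.

Let $\tau_i\le K$ be the number of pools built at level $i$. Each one built after time $0$ ends a period that began when $a_i$ was last set. That period lasted $r_i$ iterations or had path length greater than $R_i$. These periods are disjoint, so $\tau_i\le1+K/r_i+\Lambda/R_i$. At a long-lived level, $\rho_i\le K$, $r_i\ge\rho_i/2$ and $R_i\ge\eps\rho_i/L$. Lemma~\ref{lem:descent} therefore gives
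\begin{equation}\label{eq:count}
\E\tau_i\le\frac K{\rho_i}\Big(3+\frac V\eps\Big).
\end{equation}

\emph{Step 4: Convergence.}
Sum the bound of Step 2 over the possible building times and apply \eqref{eq:count}. For both kinds of level,
\[
\frac1K\sum_t\E\|\delta_i^t\|^2\le C2^{-i}(\eps^2+\eps V).
\]
The other errors are the bias \eqref{eq:bias}, the noise $\zeta^t$ with second moment $784\eps^2$, and the server error with second moment at most $\eps^2$. Minkowski's inequality and $\sum_i2^{-i/2}<4$ give $\mathcal E^2\le C(\eps^2+\eps V)$. By Lemma~\ref{lem:descent},
\[
\gG+V^2/2\le C(\eps^2+\eps V).
\]
Thus $V\le C\eps$ and $\gG\le C\eps^2$.

\emph{Step 5: Number of calls.}
Phase 2 uses at most $K(b_s+2b_0)$ calls. The pools of level $i$ use at most $4db_iA_i\tau_i$ calls. At a long-lived level, \eqref{eq:count} bounds the expectation of this by $CKb_0d\,2^{-i}\sqrt{d/\rho_i}$. At any other level it is at most $4Kb_0d\,2^{-i}$. Hence
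\[
\E N\le CK\big(b_s+b_0+b_0D(\eps)\big),
\]
which is the claimed bound. Clearly $D(\eps)\le2d$. Each $\rho_i$ tends to infinity as $\eps\to0$, so $D(\eps)\to0$ by dominated convergence. This proves the theorem.

For part (i) of the corollary, take $\eps^2=C\sigma\sqrt{L\Delta/N}$. For large $N$, this $\eps$ is admissible and $D(\eps)\le1$. For part (ii), take $R_i=2^{-i}\sigma_c/\kappa$, or $R_i=\Delta/\eps$ if $\kappa=0$. Then
\[
D(\eps)\le d^{3/2}\sum_i2^{-i}\Big(2^{i/2}\sqrt{\frac{\kappa\eps}{L\sigma_c}}+\frac{\eps}{\sqrt{L\Delta}}\Big)
\le4d^{3/2}\Big(\sqrt{\frac{\kappa\eps}{L\sigma_c}}+\frac{\eps}{\sqrt{L\Delta}}\Big).
\]
Substitute this into the theorem. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Keep $K$, $b_s$, $\lambda$, the server estimate and the update rule. Set
\[
\vartheta=(n\kappa/L)^{1/3},\quad R=\vartheta\eps/\kappa,\quad
b_0=\lceil(\sigma_c/\eps+1+\vartheta)^2\rceil,\quad b_1=\lceil(2+\vartheta)^2\rceil.
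\]
At time $0$, and whenever $\|x^t-a\|>R$, the server sets $a=x^t$ and stores $\widehat J(a;\xi)$ for all $n$ batches. No noise is added. The estimate $v_c^t$ is the sum of two averages over independent uniform batches:
\begin{itemize}
\item the average of $\widehat J(a;\xi)^\top g(\theta^t;\xi)$ over $b_0$ batches;
\item the average of $(\widehat J(x^t;\xi)-\widehat J(a;\xi))^\top g(\theta^t;\xi)$ over $b_1$ batches.
\end{itemize}

By Lemma~\ref{lem:stale}, the conditional mean of $v_c^t$ is within $\eps$ of $\nabla_x\gL(\theta^t)$. Each term of the first average is within $\sigma_c+(1+\vartheta)\eps$ of $\nabla_x\gL(\theta^t)$. Each term of the second has norm at most $(2+\vartheta)\eps$. So each average has conditional variance at most $\eps^2$. Including the server error gives $\mathcal E^2\le4\eps^2$, and Lemma~\ref{lem:descent} gives $\gG\le8\eps^2$ and $V\le4\eps$.

The expected number of anchors is at most
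\[
1+\frac{\E\Lambda}{R}\le1+\frac{2K\kappa}{L\vartheta}=1+\frac{2K\vartheta^2}{n}.
\]
Each costs $n(d+1)$ calls. Each iteration costs a further $b_s+b_0+(d+1)b_1$ calls. Adding these proves the bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We work in normalized units and rescale in the last step. Let $k\ge1$ and $n\ge16$ be integers with $d\ge C\log(kn)$.

\emph{Step 1: The losses.}
For $j\le k$ and $i\le n$, draw independent vectors $u_j\sim\mathcal N(0,I_d/d)$ and $Z_j^i\sim\mathcal N(0,nI_d/d)$. Put $\mu_j=n^{-1}\sum_iZ_j^i$. Call the draw \emph{good} if
\[
\|u_j\|\le2,\quad\|\mu_j\|\le2,\quad\|Z_j^i\|\le2\sqrt n\qquad\text{for all }i,j.
\]
By Gaussian concentration, this fails with probability at most $k(n+2)e^{-d/2}\le1/8$. Each good draw defines an instance. In it, the client must approach $\mu_j$ before the server can learn $u_j$, and reaching $u_j$ starts stage $j+1$.

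Fix a smooth nonincreasing $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a vector $z$, put
\[
\psi_r(z)=\psi(\|z\|/r),\qquad W(z)=e^{-\|z\|^2},\qquad \Pi(z)=(\|z\|-2)_+^2.
\]
The server variable is $y=(y_1,\dots,y_k)\in(\R^d)^k$. Define
\[
\varphi_j=\tfrac\pi2\psi_{1/16}(y_j-u_j),\qquad \alpha_j(y)=\cos^2\varphi_j\prod_{l<j}\sin^2\varphi_l.
\]
Identify $\R^d$ with the first $d$ coordinates of $\R^{d+k}$. For $w,z_1,\dots,z_k\in\R^{d+k}$, set
\begin{align*}
P_j(w,y;z_j)&=\psi_3(w)\big(\tfrac12\|w\|^2-\langle z_j,w\rangle\big)-\psi_{1/8}(w-\mu_j)\,W(y_j-u_j),\\
F(w,y;z)&=\sum_j\alpha_j(y)P_j(w,y;z_j)-C_1\sum_j(\psi_{1/8}W)(y_j-u_j)+C_2\Big(\Pi(w)+\sum_j\Pi(y_j)\Big).
\end{align*}
The absolute constants $C_1,C_2$ are chosen below. The loss with index $i$ is $F(x,y;Z^i)$, for $x\in\R^d$. Since $F$ is affine in $z$, the average loss is $\bar F(x,y)=F(x,y;\mu)$. The starting point is $0$.

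\emph{Step 2: Smoothness, gap and noise.}
Let $q=\bigotimes_j(\cos\varphi_j,\sin\varphi_j)$, a unit vector. Then $\alpha_j$ is the squared norm of the coordinates of $q$ whose first cosine factor is in position $j$. These sets of coordinates are disjoint, so $\sum_j\alpha_j\le1$.

Differentiate along a line at unit speed. Since $\varphi_j$ depends only on $y_j$, we have $\sum_j\dot\varphi_j^2\le C$ and $\sum_j|\ddot\varphi_j|\le C$. The tensors obtained from $q$ by rotating distinct sets of factors through a right angle are orthonormal. Hence
\[
\|\dot q\|^2=\sum_j\dot\varphi_j^2\le C,\qquad
\|\ddot q\|\le\sum_j|\ddot\varphi_j|+(1+\sqrt2)\sum_j\dot\varphi_j^2\le C.
\]
By Cauchy--Schwarz, $\sum_j|\dot\alpha_j|\le2\|\dot q\|\le C$ and $\sum_j|\ddot\alpha_j|\le2\|\dot q\|^2+2\|\ddot q\|\le C$.

Each $P_j(\cdot\,;\mu_j)$ has value, gradient and Hessian bounded by an absolute constant. By the product rule, so does $\Psi=\sum_j\alpha_jP_j(\cdot\,;\mu_j)$. Call this bound $C_0$. The other terms of $\bar F$ are separable across blocks. So $\bar F$ is $L_0$-smooth and has gap at most $\Delta_0k$, for absolute constants $L_0,\Delta_0$. The noise is
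\[
F(x,y;Z^i)-\bar F(x,y)=-\sum_j\alpha_j(y)\psi_3(x)\langle Z_j^i-\mu_j,x\rangle.
\]
By the same estimates, its gradient has norm at most $\sigma_0\sqrt n$, for an absolute constant $\sigma_0$.

\emph{Step 3: The gradient is large until the last stage is solved.}
We show that $\|y_k-u_k\|>1/4$ implies $\|\nabla\bar F(x,y)\|\ge c_0$, for an absolute $c_0>0$. Let $j$ be the first index with $t:=\|y_j-u_j\|>1/16$. Note that $\Pi$ is convex and is minimized at $u_j$ and at $\mu_j$. Its derivative in the direction away from either point is therefore nonnegative. There are four cases.
\begin{enumerate}
\item Suppose $t\le1/8$. Move $y_j$ away from $u_j$. The derivative of $\bar F$ is at least $2C_1te^{-t^2}-C_0\ge C_1/9-C_0$. We choose $C_1=9(C_0+1)$.
\item Suppose $\|x\|\ge3$ or $\|y_j\|\ge3$. In that block, $C_2\Pi$ has gradient norm at least $2C_2$. We choose $C_2$ so that this exceeds the contribution of the other terms by $1$.
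\item Suppose neither of these holds, and $\|x-\mu_j\|\ge1/8$. With the other blocks fixed, $\Psi=P_j$ and $\psi_3=1$ near $(x,y_j)$. Move $x$ away from $\mu_j$. The quadratic part has derivative $\|x-\mu_j\|\ge1/8$, and the other terms have nonnegative derivatives.
\item In the remaining case, $\Psi=P_j$ as before, $\psi_{1/8}(x-\mu_j)=1$ and $1/8<t\le5$. Moving $y_j$ away from $u_j$ gives derivative at least $2te^{-t^2}\ge c$.
\end{enumerate}

\emph{Step 4: The split.}
For (a), give both $x$ and $y$ to the server and let the client output $0$. The dimension $d$ is then unrelated to $d_c$, and we take it large enough. For (b), let the client output $x$. In both cases the batch is a uniform index $i\le n$.

For (c), a batch is a pair $\xi=(i,O)$, where $i$ is uniform and $O$ is an independent uniformly random orthogonal matrix of size $d+k$. View $Z^i$ as a $d\times k$ matrix. Its squared operator norm is at most $4kn$. Let $\widetilde Z^i$ be $Z^i$ stacked above $(4knI_k-Z^{i\top}Z^i)^{1/2}$. Its columns satisfy
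\begin{equation}\label{eq:gram}
\langle\widetilde Z_j^i,\widetilde Z_l^i\rangle=4kn\,\mathbf 1_{j=l},\qquad
\langle\widetilde Z_j^i,x\rangle=\langle Z_j^i,x\rangle\quad(x\in\R^d).
\end{equation}
Set $h(x;\xi)=Ox$ and $\ell(h,y;\xi)=F(O^\top h,y;\widetilde Z^i)$. The batch loss is again $F(x,y;Z^i)$, and the cut gradient is $O\nabla_wF(x,y;\widetilde Z^i)$. The client is linear in all three cases.

\emph{Step 5: A truncated run.}
Let $\nu=\lfloor n/4\rfloor$ in (a), $\nu=\lfloor nd/4\rfloor$ in (b), and $\nu=\lfloor nd/16\rfloor$ in (c). In (c), assume retention $S\le n/8$. Suppose $N<k\nu$. List the points called by the protocol, followed by its output, and divide the list into at most $k$ consecutive stages of $\nu$ points each, the last possibly shorter.

Call a point $(x,y)$ in stage $j$ \emph{lucky} if $\|x-\mu_j\|\le1/4$, or if $\|y_l-u_l\|\le1/4$ for some $l\ge j$. Define $F_j$ from $F$ by setting $\psi_{1/8}(w-\mu_j)$ to zero, and setting $\varphi_l$ and $\psi_{1/8}(y_l-u_l)$ to zero for all $l\ge j$. Then $F=F_j$ near each point of stage $j$ that is not lucky.

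The \emph{truncated run} answers the calls of stage $j$ with $F_j$ in place of $F$. If it has no lucky point, it coincides with the true run. In that case Step 3 shows that the output has gradient norm at least $c_0$.

\emph{Step 6: Simulation by linear measurements.}
We generate the truncated run with a simulator. In stage $j$, it knows $u_l$ and all $Z_l^i$ for $l<j$, as well as the index $i$ of every batch. It may also make at most $nd/4$ adaptive measurements of the form $\langle Z_j^i,z\rangle$. We can write
\[
F_j(w,y;z)=\Phi_j(w,y)-\psi_3(w)\sum_{l\le j}\beta_l(y)\langle z_l,w\rangle,
\]
where the functions $\Phi_j$ and $\beta_l$ are known to the simulator.

In (a), it measures all of $Z_j^i$ at each call, at a cost of $d$ measurements. In (b), the single measurement $\langle Z_j^i,x\rangle$ determines the loss and the $y$-gradient. Both stay within the budget.

In (c), that measurement also determines a vector $p\in\R^d$ such that
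\[
\nabla_wF_j(x,y;\widetilde Z^i)=p-\psi_3(x)\sum_{l\le j}\beta_l(y)\widetilde Z_l^i.
\]
Indeed, $p$ is a linear combination of $x,\mu_1,\dots,\mu_{j-1}$ with known coefficients. So it remains to generate $Ox$, $Op$, and $O\widetilde Z_l^i$ for $l\le j$.

Images under a uniformly random orthogonal matrix can be generated one at a time. The part of a new vector in the span of the earlier vectors is mapped by linearity. The remainder is mapped to a uniform vector of the same length, orthogonal to the earlier images. This procedure needs only the inner products among the vectors. By \eqref{eq:gram}, the only unknown ones are the products of $Z_j^i$ with the vectors $x$ and $p$ used on this batch.

For a batch drawn during stage $j$, these cost two measurements per call. For each of the at most $S$ batches held at the start of the stage, the simulator measures all of $Z_j^i$. The total is at most $2\nu+Sd\le nd/4$.

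For every good draw, the simulated run thus has the law of the truncated run. For other draws, the simulator follows the same rules and the same budget, and answers arbitrarily if the inner products cannot be realized.

\emph{Step 7: Lucky points are unlikely.}
Consider the simulated run under the unconditioned Gaussian law. Condition on the simulator's view when a point of stage $j$ is chosen. Let $E_i$ be the projector onto the span of the directions in which $Z_j^i$ has been measured. Each direction was determined by the earlier view. So, by successive Gaussian conditioning, the $Z_j^i$ are independent Gaussian vectors with covariances $(n/d)(I-E_i)$. Hence $\mu_j$ is Gaussian with covariance
\[
\frac1d(I-\bar E),\qquad \bar E=\frac1n\sum_iE_i,\qquad \operatorname{tr}\bar E\le\frac d4.
\]
This covariance has $d'\ge d/2$ eigenvalues that are at least $1/(2d)$. The projection of $\mu_j$ onto their eigenvectors has density at most $(d/\pi)^{d'/2}$. A ball of radius $1/4$ in $\R^{d'}$ has volume at most $(\pi e/(8d'))^{d'/2}$. Therefore
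\[
\Pr\big(\|x-\mu_j\|\le1/4\big)\le\Big(\frac{ed}{8d'}\Big)^{d'/2}\le(e/4)^{d/4}\le e^{-d/11}.
\]
Each $u_l$ with $l\ge j$ is independent of the view and satisfies the same small-ball bound.

A union bound shows that a lucky point occurs with probability at most $k\nu(k+1)e^{-d/11}\le1/8$. Conditioned on a good draw, this probability is at most $1/7$. So there is a good draw on which the output has gradient norm at least $c_0$ with probability at least $6/7$.

\emph{Step 8: Scaling.}
Put $\gamma=2L_0\eps/(c_0L)$, and replace each loss $f(\theta)$ by $(L\gamma^2/L_0)f(\theta/\gamma)$. The client stays linear and the objective becomes $L$-smooth. Gradients are multiplied by $2\eps/c_0$, so the threshold $c_0$ becomes $2\eps$. The gap is at most $\Delta$, and the gradient noise is at most $\sigma_c=\sigma_s$, if we take
\[
k=\Big\lfloor\frac{c_0^2L\Delta}{4L_0\Delta_0\eps^2}\Big\rfloor,\qquad
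n=\Big\lfloor\frac{c_0^2\sigma_c^2}{4\sigma_0^2\eps^2}\Big\rfloor.
\]
The hypotheses give $k\ge1$ and $n\ge16$. They also give $d\ge C\log(kn)$ in (b) and (c), and $S\le n/8$ in (c). A protocol that succeeds with probability at least $1/2$ must therefore have $N\ge k\nu$. This proves all three bounds. \qed

\end{document}
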